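# Beyond the Square-Root Law for Adaptive Input-Dependent Smoothing via Score Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothing schemes that consult $k$ scalar 1-Lipschitz networks at an input $x\in\mathbb R^d$. Each network may be chosen in light of earlier outputs, and each output must be within $\alpha$ of its true value with probability $15/16$. Existing methods make $\Phi^{-1}\circ\overline g$ Lipschitz in $\ell_2$ with a constant of order $\sqrt n/\alpha$, where $\overline g$ is the smoothed model and $n=\min\{k,d\}$. We prove that, when class scores are confined to $[p,1-p]$ with $p\le 1/16$, the best constant valid for all such networks and base classifiers has order
$$\big(n\min\{n,\log(1/p)\}\big)^{1/4}/\alpha .$$
This holds up to universal constants when $k\le d$, and up to logarithmic factors in $k$ and $d$ otherwise. After each random output, our method moves a hidden copy of the input one gradient step toward making that output more likely. For networks of bounded curvature, the $k^{1/4}$ rate costs one gradient per query. The procedures for arbitrary Lipschitz networks, and for the $d^{1/4}$ rate when $k>d$, are not efficient. As an application, we certify autoregressive anisotropic noise with Lipschitz means and standard deviations, after a small random perturbation of these parameters, with dimension dependence $d^{1/4}$ in place of $\sqrt d$.

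## 1 Introduction

Randomized smoothing (RS) certifies a classifier by averaging its scores over random noise [2, 3]. Input-dependent smoothing lets learned networks choose that noise, in the hope of easing the tradeoff between accuracy and robustness. An attacker can then influence these networks too, and the certificate must account for it.

Bergstrom, Sager and Anderson [1] treat one Lipschitz standard deviation network. For zero-mean isotropic Gaussian noise, and scores bounded away from 0 and 1, they prove that $\Phi^{-1}\circ\overline g$ is Lipschitz. This gives a certified radius of the standard form. Their constant grows like $\sqrt d$, and they leave nonzero means and anisotropic variances open. Those extensions involve $2d$ scalar networks. Autoregressive and multi-step schemes also choose each network after seeing earlier random outputs.

We ask how much certified radius it costs to consult $k$ Lipschitz networks in this adaptive way. Adding independent noise to each output costs a factor $\sqrt k$, and adding noise to the input costs $\sqrt d$. We show that the true cost is a fourth root. The floor on the scores, which enters [1] as a technical condition, is necessary for this gain: as the floor tends to zero, the square root becomes optimal.

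### 1.1 Related Works

Súkeník et al. [4] show that the variance of Gaussian smoothing noise can change only by a relative amount of order $d^{-1/2}$ across a certified ball. Other methods keep the variance locally constant, using a memory [5] or a separately certified estimator [6]. Lyu et al. [7] certify multi-step schemes through the composition theorem of Gaussian differential privacy [8], which gives the factor $\sqrt k$. The same rule is used for Lipschitz queries in geo-privacy [9]. It is optimal for counting queries on databases, by fingerprinting arguments [10, 11] that our lower bound adapts.

For *linear* queries, fourth-root rates can be obtained from adaptive data analysis [12] or iterative database constructions [13]. A fixed linear query barely notices standard Gaussian input noise, whereas the Lipschitz query $\|\cdot-x\|_2$ moves by about $\sqrt d$. We know of no published improvement on the square-root law for general Lipschitz queries. For $k>d$ we use the halving idea of the median mechanism [14].

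Sampling from a model and then taking a score step on that sample is the recursion behind parametric martingale posteriors [15]. Our energy estimate resembles the $H^\infty$ analysis of least mean squares [16]. A link between privacy and the disturbance caused by measurement also appears in quantum information [17]. What is new here is the use of this recursion to obtain optimal certificates.

### 1.2 Contributions

1. We prove a dimension-free certificate for score feedback applied to any sequential sampler whose log-likelihoods have suitably bounded first and second derivatives (Theorem 2).
2. We determine the optimal certificate for $k$ adaptive scalar Lipschitz queries as a function of $k$, $d$ and the score floor. The bounds match up to constants for $k\le d$ and up to logarithms for $k>d$ (Theorems 3 and 4).
3. We obtain a certified radius of the form in [1] for nonzero means and anisotropic, autoregressive variances, with the parameters realized up to a prescribed mean-square error (Theorem 5).

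All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. The letters $c,C$ denote positive universal constants that may change between lines. All maps are assumed jointly measurable. Throughout, we fix a score floor $p\in(0,1/16]$, called $p_{\min}$ in [1], and set
$$q=\log(1/p).$$

### 2.2 Problem Statement

A smoothing scheme draws an observation $Y$ from a law $P_x$ and returns $\overline g(x)=\mathbb E_{Y\sim P_x}[g(Y)]$. Call the scheme **$L$-strongly Lipschitz** if $\Phi^{-1}\circ\overline g$ is $L$-Lipschitz for every $g$ with values in $[p,1-p]$. Suppose each class score has this range, and let $y,y'$ be the top two classes at $x$. Then the prediction is unchanged at $x+\delta$ whenever
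$$\|\delta\|<\frac1{2L}\Big(\Phi^{-1}(\overline g_y(x))-\Phi^{-1}(\overline g_{y'}(x))\Big),\tag{1}$$
since each transformed score moves by at most $L\|\delta\|$.

An **answering procedure** holds $x\in\mathbb R^d$ and interacts with a **controller** for $k$ rounds. In round $t$, the controller uses its random seed and the earlier answers to choose a 1-Lipschitz function $f_t:\mathbb R^d\to\mathbb R$. It then receives an answer $\hat f_t$.

The procedure has **tolerance** $\alpha$ if
$$\mathbb P\big(|\hat f_t-f_t(x)|>\alpha\big)\le 1/16$$
for every input, controller and round. It is $L$-strongly Lipschitz if, for every controller, the observation consisting of the seed and all answers is. Any base classifier may then be applied to anything the controller produces.

Rescaling the input trades $L$ against $\alpha$, so the quantity of interest is
$$\Gamma(k,d,p)=\inf\{L\alpha:\text{ some }L\text{-strongly Lipschitz procedure has tolerance }\alpha\}.$$
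The best radius (1) at tolerance $\alpha$ is proportional to $\alpha/\Gamma$. The standard bounds are as follows.

**Theorem 1** ([2, 3] and [7, 8]). *For every $p$, both of these procedures are 1-strongly Lipschitz:*

- *answering $f_t(x+Z)$, with a single $Z\sim\mathcal N(0,I_d)$;*
- *answering $f_t(x)+\sqrt k\,Z_t$, with independent $Z_t\sim\mathcal N(0,1)$.*

*In particular, $\Gamma(k,d,p)\le4\sqrt{\min\{k,d\}}$.*

Our goal is to determine $\Gamma$.

## 3 Theoretical Analysis of Score Feedback

Consider a sampler that runs for $K$ rounds. In round $t$ it draws $y_t$ from a positive density $\rho_t(\cdot\mid m,y_0,\dots,y_{t-1})$, where $m\in\mathbb R^d$ is a parameter. Write $\ell_t=\log\rho_t$. Ordinary input-dependent smoothing uses $m=x$ in every round.

**Score feedback** at scale $s>0$ instead sets $m_0=x$ and $y_0=x+sZ$, with $Z\sim\mathcal N(0,I_d)$, and iterates
$$y_t\sim\rho_t(\cdot\mid m_{t-1},y_0,\dots,y_{t-1}),\qquad m_t=m_{t-1}+s^2\,\nabla_m\ell_t(y_t\mid m_{t-1},y_0,\dots,y_{t-1}).\tag{2}$$
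The observation is $(y_0,\dots,y_K)$, and the points $m_t$ stay hidden. A controller's seed can be included as a round whose density does not depend on $m$.

Let $\mathbb E_t$ denote expectation over $y_t$ with $m$ and the history fixed. Define the score, the Fisher matrix and the centered Hessian by
$$G_t=\nabla_m\ell_t,\qquad F_t=\mathbb E_t[G_tG_t^\top],\qquad N_t=\nabla_m^2\ell_t+F_t .$$

**Assumption 1.** Each $\ell_t$ is twice continuously differentiable in $m$. There are charges $\chi_t=\chi_t(y_0,\dots,y_t)\in[0,1]$ with $\sum_t\chi_t\le T$ for every history. There are numbers $a,b$ such that, for all $m$ and all histories,
$$\|G_t\|\le a,\qquad \|N_t\|\le b,\qquad \mathbb E_t\|G_t\|^2\le a^2\,\mathbb E_t\chi_t,\qquad \mathbb E_t\|N_t\|^2\le b^2\,\mathbb E_t\chi_t .$$

Given the first two bounds, one can always take $\chi_t=1$ and $T=K$. Smaller charges make predictable rounds almost free.

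We need two lemmas.

**Lemma 1.** *Suppose $P_x$ has a positive density $\pi_x$ that is continuously differentiable in $x$. Suppose also that $\|v^\top\nabla_x\log\pi_x\|_{L^r(P_x)}\le\kappa\sqrt r$ for all $x$, all unit vectors $v$ and all $r\in[2,q]$. Then the scheme is $C\kappa$-strongly Lipschitz.*

This is where the floor enters: only the first $q$ moments of the score need to be Gaussian in size.

**Lemma 2** (Lasry and Lions [18]). *For every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ and every $R>0$, there is a smooth 1-Lipschitz $\tilde f$ with $|\tilde f-f|\le R$ and $\|\nabla^2\tilde f\|\le2/R$ everywhere.*

Neither lemma involves the dimension, and neither does our general certificate.

**Theorem 2.** *Let Assumption 1 hold, put $\Lambda=\sqrt{q(T+q)}$, and suppose that*
$$sa\le\frac1{\sqrt q},\qquad s^2b\le\frac1{8\Lambda}.\tag{3}$$
*Then the scheme (2) is $(C/s)$-strongly Lipschitz. Moreover, $(m_t)$ is a martingale with $\mathbb E\|m_K-x\|^2\le s^4a^2T$.*

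To see the mechanism, fix the observation and perturb $x$ in a direction $v$. The resulting perturbation $e_t$ of $m_t$ obeys
$$e_t=(I-s^2F_t)e_{t-1}+s^2N_te_{t-1}.$$
Round $t$ reveals Fisher information $e_{t-1}^\top F_te_{t-1}$ about the perturbation. The first term removes at least $s^2$ times that amount from $\|e_{t-1}\|^2$, so the perturbation is used up as it is revealed. The second term has mean zero, and (3) limits how much it can restore.

We now apply this to queries. Let $z_t$ be independent with density $1/(\pi\cosh z)$, and use
$$\hat f_t=f_t(m_{t-1})+\tau z_t,\qquad m_t=m_{t-1}+\frac{s^2}{\tau}\tanh(z_t)\,\nabla f_t(m_{t-1}).\tag{4}$$

**Theorem 3.** *Let $\alpha>0$ and $\Lambda=\sqrt{q(k+q)}$.*

*(i) Suppose all queries are 1-Lipschitz and $C^2$, with Hessian norm at most $H$. Take $\tau=\alpha/2$ and $s^2=\tau^2/(8\Lambda(1+\tau H))$. Then (4) satisfies $\mathbb E(\hat f_t-f_t(x))^2\le\alpha^2$ for all $t$, and it is $L$-strongly Lipschitz with*
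$$L=C\sqrt{\Lambda(1+\alpha H)}\,/\alpha .$$

*(ii) For arbitrary 1-Lipschitz queries, the same error bound is attainable with $L=C\sqrt\Lambda/\alpha$.*

The procedure in (i) needs one value and one gradient per query. Our main result says that the rate in (ii) is optimal for $q\le k\le d$, and that queries beyond the first $d$ cost only logarithmic factors.

**Theorem 4.** *Let $n=\min\{k,d\}$ and $Q=\big(n\min\{n,\log(1/p)\}\big)^{1/4}$. Then*
$$cQ\ \le\ \Gamma(k,d,p)\ \le\ \begin{cases}CQ,&k\le d,\\[2pt] CQ\,(\log 2d)^{1/4}\sqrt{\log 2k},&k>d.\end{cases}$$
*The lower bound holds even for queries fixed in advance and known to the procedure. In the upper bound for $k>d$, all $k$ answers are within the tolerance simultaneously with probability at least $15/16$.*

**Remark 1.** For fixed $p$ and polynomially many queries, $\Gamma$ is $n^{1/4}$ up to logarithms. For $p\le e^{-n}$, Theorems 1 and 4 give $\Gamma\asymp\sqrt n$. Thus no procedure beats the square-root law for scores ranging over all of $[0,1]$.

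**Remark 2.** An $L$-strongly Lipschitz scheme makes $\log\overline g$ Lipschitz with constant $CL\sqrt q$. Taking $g=p+(1-2p)\mathbf 1_E$ gives $(\varepsilon,2p)$-differential privacy for inputs at distance at most one, whenever $CL\sqrt q\le\varepsilon\le1$. So, for $\delta\le1/8$, one can release $k$ adaptively chosen 1-Lipschitz functions of a statistic of $\ell_2$-sensitivity one under $(\varepsilon,\delta)$-privacy, in any dimension, with tolerance $O(k^{1/4}\log^{3/4}(1/\delta)/\varepsilon)$. Composition gives $O(\sqrt{k\log(1/\delta)}/\varepsilon)$.

## 4 Certified Radius for Learned Anisotropic Noise

Consider a noise model that draws coordinate $i$ of the noisy input as
$$Y_i\sim\mathcal N\big(x_i+\mu_i(x,Y_{<i}),\ \sigma_i^2(x,Y_{<i})\big).$$
Without the dependence on $Y_{<i}$, this is the general diagonal model formulated in [1].

**Theorem 5.** *Suppose $q\le d$, $\sigma_i\ge\sigma_{\min}>0$, and each $\mu_i$ and $\sigma_i$ is $\beta$-Lipschitz in $x$ for every fixed $Y_{<i}$. For every $\varepsilon>0$ there is a sampler with the following properties.*

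1. *For $i=1,\dots,d$, it produces random parameters $\hat\mu_i$ and $\hat\sigma_i\ge\sigma_{\min}$. It then produces $Y_i$, whose law given these parameters and $Y_{<i}$ is $\mathcal N(x_i+\hat\mu_i,\hat\sigma_i^2)$.*
2. *Both $\hat\mu_i-\mu_i(x,Y_{<i})$ and $\hat\sigma_i-\sigma_i(x,Y_{<i})$ have root mean square at most $\varepsilon\sigma_{\min}$.*
3. *For every base classifier with scores in $[p,1-p]$, the radius (1) is valid with*
$$L=\frac{C}{\sigma_{\min}}\Big(1+\frac{\beta\,(dq)^{1/4}}{\varepsilon}\Big).$$

*If the networks are also $C^2$ in $x$ with Hessian norm at most $H$, then one value and one gradient of each network suffice per sample, with $\beta$ replaced by $\sqrt{\beta^2+\varepsilon\sigma_{\min}H}$ in $L$.*

Perturbing the parameters is what avoids the obstruction of [4], which concerns exactly Gaussian noise. With a single isotropic network, independent noise on its output already removes the dimension, by ordinary composition. That device is related to the randomized noise scales of Bun and Steinke [19]. With $2d$ networks, independent perturbations bring back $\sqrt d$, and feedback reduces this to $d^{1/4}$.

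## 5 Conclusions and future work

For a fixed score floor, consulting $k$ adaptive Lipschitz networks costs a fourth root of $\min\{k,d\}$ in certified $\ell_2$-radius, up to logarithms when $k>d$. Score feedback attains this rate, and no procedure improves on it in the worst case.

We have not optimized constants or run experiments. Lemma 2 involves a nonconvex optimization, and the procedure for $k>d$ stores exponentially many candidates. It remains open whether these two steps can be made efficient, and what the exact logarithmic factor is for $k>d$.

## A Proofs

We use the following martingale inequality [20, Theorem 4.1]. For real martingale differences $D_t$ and $r\ge2$,
$$\Big\|\sum_tD_t\Big\|_{L^r}\le C\sqrt r\,\Big\|\Big(\sum_t\mathbb E[D_t^2\mid\text{past}]\Big)^{1/2}\Big\|_{L^r}+Cr\,\Big\|\max_t|D_t|\Big\|_{L^r}.\tag{5}$$

### Proof of Lemma 1

Restrict $x$ to a line with unit direction $v$, and let $S=v^\top\nabla_x\log\pi_x$. Since $\mathbb E|S|\le\kappa\sqrt2$, Fubini's theorem shows that $\overline g$ is absolutely continuous on the line, with derivative $\mathbb E[gS]$ almost everywhere. The same argument for a constant function gives $\mathbb ES=0$ almost everywhere.

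Let $u=\min\{\overline g,1-\overline g\}\in[p,1/2]$ and $r=\max\{2,\log(1/u)\}\in[2,q]$. Hölder's inequality, applied to $g$ or $1-g$, gives
$$|\mathbb E[gS]|\le\kappa\sqrt r\,u^{1-1/r}\le C\kappa\,u\sqrt{\log(1/u)}\le C\kappa\,\phi(\Phi^{-1}(u)).$$
The last step is the standard Gaussian tail estimate. Dividing by $\phi(\Phi^{-1}(\overline g))=\phi(\Phi^{-1}(u))$ bounds the derivative of $\Phi^{-1}\circ\overline g$ by $C\kappa$. □

### Proof of Lemma 2

Let $\lambda=R/2$, and define
$$f^-(z)=\inf_w\Big\{f(w)+\frac{\|z-w\|^2}{4\lambda}\Big\},\qquad h(x)=\sup_z\Big\{f^-(z)-\frac{\|x-z\|^2}{2\lambda}\Big\}.$$
Both operations preserve the Lipschitz constant. Also $f-\lambda\le f^-\le f$ and $f^-\le h\le f^-+\lambda/2$, so $|h-f|\le\lambda$.

The function $h(x)+\|x\|^2/(2\lambda)$ is a supremum of affine functions, so it is convex. Next,
$$h(x)-\frac{\|x\|^2}{2\lambda}=\sup_z\Big\{\Big[f^-(z)-\frac{\|z\|^2}{4\lambda}\Big]-\frac{\|z-2x\|^2}{4\lambda}\Big\}.$$
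The square bracket is an infimum of affine functions. Hence the expression in braces is jointly concave in $(x,z)$, and the left side is concave.

Let $\tilde f$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\lambda$. Then $|\tilde f-f|\le2\lambda$ and $-I/\lambda\preceq\nabla^2\tilde f\preceq I/\lambda$. □

### Proof of Theorem 2

Replacing $x,m$ by $x/s,m/s$ replaces $a,b$ by $sa,s^2b$. We may therefore take $s=1$.

The first two derivatives of $\ell_t$ are uniformly bounded, so we can differentiate $\int\rho_t=1$ twice under the integral. This gives
$$\mathbb E_tG_t=0,\qquad\mathbb E_tN_t=0.$$
From now on these quantities are evaluated at $m_{t-1}$, and we write $\bar\chi_t=\mathbb E_t\chi_t$. The process $m_t-x=\sum_{j\le t}G_j$ is a martingale, and
$$\mathbb E\|m_K-x\|^2\le a^2\,\mathbb E\sum_t\chi_t\le a^2T.$$

**The score of the observation.** For a fixed observation, (2) defines $m_t$ as a $C^1$ function of $x$. Let $e_t$ be its derivative in a unit direction $v$. Then
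$$e_0=v,\qquad e_t=(I-F_t)e_{t-1}+N_te_{t-1}.$$
The density of the observation is the Gaussian density of $y_0$ times $\prod_t\rho_t(y_t\mid m_{t-1},y_0,\dots,y_{t-1})$. Its score in direction $v$ is therefore
$$S=v^\top Z+\sum_{t=1}^KD_t,\qquad D_t=G_t^\top e_{t-1}.$$
Since $e_{t-1}$ is determined before round $t$, the $D_t$ are martingale differences, with $\mathbb E_tD_t^2=e_{t-1}^\top F_te_{t-1}$.

**An energy estimate.** We have $0\preceq F_t\preceq a^2I\preceq I$, and so
$$w_t:=\|e_{t-1}\|^2-\|(I-F_t)e_{t-1}\|^2\ \ge\ e_{t-1}^\top F_te_{t-1}.$$
Let $U_t=\|e_t\|^2+\sum_{j\le t}w_j$. Then $U_0=1$, and
$$U_t-U_{t-1}=2\big\langle(I-F_t)e_{t-1},N_te_{t-1}\big\rangle+\|N_te_{t-1}\|^2.$$
Write $U_t=(1+\xi_t)U_{t-1}$. Since $\Lambda\ge q$, condition (3) gives $b\le1/(8q)$. Using $\|e_{t-1}\|^2\le U_{t-1}$ and $\mathbb E_tN_t=0$, we get
$$|\xi_t|\le3\|N_t\|\le\frac3{8q},\qquad 0\le\mathbb E_t\xi_t\le b^2\bar\chi_t,\qquad\mathbb E_t\xi_t^2\le9b^2\bar\chi_t .$$
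In particular, $U_t$ is a positive submartingale. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields
$$\mathbb E_te^{q\xi_t}\le1+10q^2b^2\bar\chi_t.$$

Put $\lambda=32q^2b^2$. By (3), $\lambda\le q/(2(T+q))\le1/2$. Since $e^{q\xi_t}\ge5/8$ and $1-e^{-\lambda\chi_t}\ge\lambda\chi_t/2$,
$$\mathbb E_te^{q\xi_t-\lambda\chi_t}\le1+10q^2b^2\bar\chi_t-\tfrac5{16}\lambda\bar\chi_t=1.$$
As $(1+\xi_t)^q\le e^{q\xi_t}$, the process $U_t^q\exp(-\lambda\sum_{j\le t}\chi_j)$ is a supermartingale. Hence
$$\mathbb EU_K^q\le e^{\lambda T}\le e^{q/2}.$$
Doob's inequality now gives $\|\max_tU_t\|_{L^q}\le2\sqrt e$.

**Conclusion.** We have $\sum_t\mathbb E_tD_t^2\le U_K$ and $\max_t|D_t|\le a\max_tU_t^{1/2}$. For $2\le r\le q$, inequality (5) and $a\le q^{-1/2}$ give
$$\|S\|_{L^r}\le C(\sqrt r+ra)\le C\sqrt r.$$
Lemma 1 completes the proof. □

### Proof of Theorem 3

(i) The recursion (4) is (2) with
$$\rho_t(y\mid m,\dots)=\frac1{\pi\tau\cosh z},\qquad z=\frac{y-f_t(m)}\tau .$$
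Differentiation gives
$$G_t=\frac{\tanh z}\tau\nabla f_t,\qquad N_t=\frac{\tanh z}\tau\nabla^2f_t+\frac{\mathbb E_t\tanh^2z-\operatorname{sech}^2z}{\tau^2}\nabla f_t\nabla f_t^\top .$$
Assumption 1 holds with charge one per query, $T=k$, $a=1/\tau$ and $b=(1+\tau H)/\tau^2$. Our choice of $s$ gives $s^2b=1/(8\Lambda)$ and $sa\le(8\Lambda)^{-1/2}\le q^{-1/2}$. Theorem 2 gives the stated $L$.

Since $\mathbb Ez_t^2=\pi^2/4$ and $\Lambda\ge\sqrt k$,
$$\|\hat f_t-f_t(x)\|_{L^2}\le\frac\pi2\tau+\frac{s^2\sqrt k}\tau\le\Big(\frac\pi2+\frac18\Big)\tau\le\alpha .$$

(ii) Replace each query by its regularization from Lemma 2 with $R=\alpha/2$. Apply (i) with error $\alpha/2$ and $H=4/\alpha$. □

This proof works for any smaller $s$, with $L=C/s$. It also allows the controller to see $y_0=x+sZ$, which the procedure (4) does not otherwise use.

### Proof of Theorem 4: upper bounds

If $q>n$, use Theorem 1. If $q\le k\le d$, use Theorem 3(ii) and Chebyshev's inequality. It remains to treat $q\le d<k$. Set
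$$s=1,\quad T=\lfloor d\log_2(24\sqrt d)\rfloor+1,\quad K=k+T,\quad\theta=\log(96K),\quad\Lambda=\sqrt{q(T+q)} .$$
Here $\Lambda\le C\sqrt{qd\log2d}$ and $\theta\le C\log2k$. It therefore suffices to give a $C$-strongly Lipschitz procedure whose errors are all at most $C\sqrt{\Lambda\theta}$ with probability $15/16$.

If $\theta q>\Lambda$, answer $f_t(x+Z)$. With probability at least $63/64$, every error is at most
$$\|Z\|\le8\sqrt d\le8\Lambda/\sqrt q<8\sqrt{\Lambda\theta}.$$
So assume $\theta q\le\Lambda$, and put
$$\tau=2\sqrt{\Lambda/\theta},\qquad R=32\Lambda/\tau=16\sqrt{\Lambda\theta},\qquad\Delta=2R+1 .$$

**The procedure.** Fix a 1-net of the ball of radius $8\sqrt d$ about the origin, with at most $(24\sqrt d)^d$ points. Its translate by $y_0=x+Z$ is the initial set of candidates.

Given the current query $f$, let $\tilde f$ be its regularization at scale $R$. Let $\gamma$ be a median of $f$ over the current candidates. Draw $y\in\{-1,0,1\}$ with probability
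$$\rho(y\mid m)\ \propto\ \exp\Big(\frac{y(\tilde f(m)-\gamma)}\tau-|y|\Big(\frac\Delta\tau+\theta\Big)\Big),$$
and update $m$ by (2). Then act as follows.

- If $y=0$, answer $\gamma$ and move to the next query.
- If $y=1$, keep only the candidates with $f>\gamma$, and repeat the query.
- If $y=-1$, keep only the candidates with $f<\gamma$, and repeat the query.

If no candidates remain, answer 0 to all remaining queries. Each nonzero $y$ removes at least half of the candidates, so this happens at most $T$ times. Pad the process to $K$ rounds with uncharged draws that do not depend on $m$.

**The certificate.** In an active round, let $\bar y=\mathbb E_ty$ and $\chi_t=|y|$. Differentiation gives
$$G_t=\frac{y-\bar y}\tau\nabla\tilde f,\qquad N_t=\frac{y-\bar y}\tau\nabla^2\tilde f .$$
We have $|y-\bar y|\le2$ and $\mathbb E_t(y-\bar y)^2\le\mathbb E_t\chi_t$. So Assumption 1 holds with
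$$a=\frac2\tau\le\frac1{\sqrt q},\qquad b=\frac4{R\tau}=\frac1{8\Lambda}.$$
The answers are functions of the seed and $(y_0,\dots,y_K)$. By Theorem 2, the procedure is $C$-strongly Lipschitz.

**Accuracy.** With probability at least $63/64$, we have $\|Z\|\le8\sqrt d$. In that case some candidate $x^*$ satisfies $\|x^*-x\|\le1$. By Doob's inequality, with probability at least $63/64$,
$$\max_t\|m_t-x\|\le8a\sqrt T\le R.$$
When both events hold, $\tilde f(m)$ is within $\Delta$ of both $f(x^*)$ and $f(x)$ in every round.

In any round, each of the following events has conditional probability at most $e^{-\theta}$:

- $y=1$ while $\tilde f(m)-\gamma\le\Delta$;
- $y=-1$ while $\tilde f(m)-\gamma\ge-\Delta$;
- $y=0$ while $|\tilde f(m)-\gamma|\ge\Delta+2\theta\tau$.

The probability that any of them ever occurs is at most $3Ke^{-\theta}=1/32$. Thus, outside an event of total probability at most $1/16$, the candidate $x^*$ is never removed. Every query is then answered with error at most $2\Delta+2\theta\tau\le C\sqrt{\Lambda\theta}$. □

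### Proof of Theorem 4: lower bound

Let a procedure be $L$-strongly Lipschitz with tolerance $\alpha>0$. Put
$$\psi(u)=\Phi^{-1}\big(p+(1-2p)u\big).$$
For every event $E$, the map $x\mapsto\psi(P_x(E))$ is $L$-Lipschitz.

The query $f(x)=x_1$ distinguishes the inputs $0$ and $(3\alpha,0,\dots,0)$ with error probability at most $1/16$. Hence $3\alpha L\ge2\Phi^{-1}(7/8)$, which proves the claim for bounded $n$.

Let $C_0$ be a large universal constant, and assume $n\ge C_0\log16$. Increasing $p$ preserves the strong Lipschitz property, so we may also assume $q\le n/C_0$. It suffices to prove $L\alpha\ge c(nq)^{1/4}$. Set
$$M=\lceil1296^2/p\rceil,\qquad d_0=\lceil\log_2(2M)\rceil,\qquad J=\lfloor n/(C_0q)\rfloor\ge1 .$$
Since $\log(2M)\le Cq$, we can choose $C_0$ so that $Jd_0\le n$ and $M^{1300J}\le e^n$.

**Step 1: a family of sign vectors.** There are vectors $h_{l,j}\in\{\pm1\}^n$, for $l\le J$ and $j\le M$, such that every signed sum of $r\le1300J$ of them with distinct indices satisfies
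$$\Big\|\sum\pm h_{l,j}\Big\|_1\le3n\sqrt r .\tag{6}$$
To see this, choose all entries independently and uniformly. For a fixed signed sum and a fixed $V\in\{\pm1\}^n$, their inner product is a sum of $nr$ independent signs. By Hoeffding's inequality, it exceeds $3n\sqrt r$ with probability at most $e^{-9n/2}$. There are $2^n$ choices of $V$ and at most $(2eM/1300)^{1300J}\le e^n$ signed sums, so a union bound proves (6).

Let $\Omega=\{1,\dots,M\}\times\{\pm1\}$, and write $h_{l,(j,\pm1)}=\pm h_{l,j}$.

**Step 2: inputs and queries.** By a volume argument, the unit ball of $\mathbb R^{d_0}$ contains points $(u_o)_{o\in\Omega}$ at mutual distance at least $1/2$. Let $\eta=32\alpha J^{-1/4}$. For $\omega\in\Omega^J$, define
$$x(\omega)=\eta\,(u_{\omega_1},\dots,u_{\omega_J},0)\in\mathbb R^d,\qquad B(\omega)=\frac1{\sqrt J}\sum_{l=1}^Jh_{l,\omega_l}.$$
For $i\le n$, put $f_i(x(\omega))=8\alpha\operatorname{clip}(B_i(\omega))$, where $\operatorname{clip}$ is projection onto $[-1,1]$.

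If $\omega$ and $\omega'$ differ in $r$ places, then
$$|f_i(x(\omega))-f_i(x(\omega'))|\le16\alpha\min\{1,r/\sqrt J\}\le16\alpha\sqrt r\,J^{-1/4}\le\|x(\omega)-x(\omega')\|.$$
Each $f_i$ therefore extends to a 1-Lipschitz function on $\mathbb R^d$, by McShane's theorem. The controller asks these $n$ fixed queries.

**Step 3: accurate answers reveal entries of $\omega$.** Draw $\omega$ uniformly, run the procedure on $x(\omega)$, and put $V_i=\operatorname{clip}(\hat f_i/(8\alpha))$. The tolerance gives
$$\mathbb E\big[|V_i-\operatorname{clip}(B_i)|\ \big|\ \omega\big]\le\tfrac18+\tfrac2{16}=\tfrac14.$$
Each $B_i$ is a normalized sum of independent signs. Thus $\mathbb EB_i^2=1$ and $\mathbb EB_i^4\le3$, which imply $\mathbb E|B_i|\ge1/\sqrt3$. Since $u\operatorname{clip}(u)\ge|u|-1/4$ for all real $u$,
$$\mathbb E\langle V,B\rangle\ge\sum_{i=1}^n\Big(\tfrac34\mathbb E|B_i|-\tfrac14\Big)\ge\frac n6 .$$

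Let $E_{l,o}$ be the event that $\langle V,h_{l,o}\rangle\ge n/(12\sqrt J)$. Let $X$ count the indices $l$ for which $E_{l,\omega_l}$ occurs. By (6),
$$\langle V,B\rangle\le\frac n{12}+3n\sqrt{X/J}.$$
Hence $\mathbb E\sqrt{X/J}\ge1/36$. By Jensen's inequality, for $l$ uniform in $\{1,\dots,J\}$,
$$\mathbb E_{\omega,l}\,P_{x(\omega)}(E_{l,\omega_l})\ge c_0:=1/1296 .\tag{7}$$

**Step 4: a nearby input rarely produces the same event.** For any $V\in[-1,1]^n$, at most $1296J$ of the events $E_{l,o}$ occur. Otherwise, take $r=1296J+1$ of them. They involve distinct indices $(l,j)$, since both signs of a vector cannot qualify. Then (6) gives $rn/(12\sqrt J)\le3n\sqrt r$, which is false.

Obtain $\omega'$ from $\omega$ by resampling entry $l$. The pair $(l,\omega_l)$ is uniform and independent of $\omega'$, so
$$\mathbb E_{\omega,l,\omega'}\,P_{x(\omega')}(E_{l,\omega_l})\le\frac{1296J}{2MJ}\le\frac{c_0p}2 .\tag{8}$$

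**Step 5: comparison.** We have $\|x(\omega)-x(\omega')\|\le2\eta$, and hence
$$\psi\big(P_{x(\omega)}(E_{l,\omega_l})\big)\le\psi\big(P_{x(\omega')}(E_{l,\omega_l})\big)+2\eta L.$$
For $\nu\ge0$, the map $u\mapsto\Phi(\Phi^{-1}(u)+\nu)$ is increasing and concave, since its derivative is $\exp(-\nu\Phi^{-1}(u)-\nu^2/2)$. Apply $\Phi$ to the last display, average, and use Jensen's inequality with (7) and (8). This gives
$$2\eta L\ge\psi(c_0)-\psi(c_0p/2).$$
The right side is a continuous positive function of $p\in(0,1/16]$, and it is asymptotic to $\sqrt{2q}$ as $p\to0$. It is therefore at least $c\sqrt q$. Since $J\ge n/(2C_0q)$, we conclude that
$$L\alpha\ge c\sqrt q\,J^{1/4}\ge c\,(nq)^{1/4}.\qquad\square$$

### Proof of Theorem 5

If $\beta=0$, the parameters do not depend on $x$, so the construction below needs no queries and we take $s=\sigma_{\min}$. Otherwise, use Theorem 3(ii) with $k=2d$ and $\alpha=\varepsilon\sigma_{\min}/\beta$. Decrease $s$ if necessary so that $s\le\sigma_{\min}$, and show $y_0=x+sZ$ to the controller.

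At coordinate $i$, the controller queries $\mu_i(\cdot,Y_{<i})/\beta$ and $\sigma_i(\cdot,Y_{<i})/\beta$. It multiplies both answers by $\beta$, and raises the second to $\sigma_{\min}$ if it is smaller. This last step cannot increase the error, so the resulting $\hat\mu_i$ and $\hat\sigma_i$ satisfy property 2.

Using an independent standard normal $Z_i'$ from its seed, the controller sets
$$Y_i=y_{0,i}+\hat\mu_i+\sqrt{\hat\sigma_i^2-s^2}\,Z_i'.$$
Only the first $i-1$ coordinates of $y_0$ have been used before this step. Thus $(Z_i,Z_i')$ is independent of $(\hat\mu_i,\hat\sigma_i,Y_{<i})$, which gives property 1.

The vector $Y$ is a function of the observation in Theorem 2, so it is $(C/s)$-strongly Lipschitz. Since $q\le d$,
$$\frac1s\le\frac1{\sigma_{\min}}+\frac{C\beta(dq)^{1/4}}{\varepsilon\sigma_{\min}},$$
and property 3 follows from (1). For the final assertion, use Theorem 3(i) instead, with Hessian bound $H/\beta$. □
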